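# Bandwidth Selectors for Nonparametric Regression That Use the Shape of the Noise

Claude

*Autonomous unpublished manuscript*

Bandwidth selection for kernel regression is studied for a circular design with $T$ equally spaced points. The noise is independent and identically distributed, with an unknown law and a finite fourth moment. A selector based on transformed residuals is shown to be asymptotically normal, with relative rate $T^{-1/2}$, for every nonconstant regression function of Sobolev smoothness above $17/4$. Its variance involves the Fisher information of the noise and is the smallest possible. For every nonnormal law it is strictly smaller than the variance of the stabilized selector of Chiu (1991). Less smoothness is needed when the noise is bounded below and has mass at least of order $u^\alpha$ within distance $u$ of its endpoint, where $0<\alpha<2$. The minimax exponent of the relative error is found for every such $\alpha$ and every Hölder smoothness $s>2$. It is attained by a second selector, which is given $s$ and $\alpha$ but nothing else about the noise. For exponential noise, the threshold for the rate $T^{-1/2}$ is $s=(1+\sqrt{65})/4\approx2.27$.

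*Key words and phrases.* Nonparametric regression, bandwidth selection, Fisher information, one-sided errors, minimax rate, periodogram.

## 1. Introduction

A kernel estimate of a regression function depends strongly on its bandwidth, and data-driven bandwidths are difficult to estimate accurately. Cross-validation and related criteria have relative errors of order $T^{-1/10}$ [Rice (1984), Härdle, Hall and Marron (1988)]. Chiu (1991) traced this variation to the high-frequency part of the periodogram. By stabilizing that part, he obtained the rate $T^{-1/2}$ for smooth functions whose Fourier coefficients decay regularly. Härdle, Hall and Marron (1992) reached the same rate by double smoothing, and Neumann (1995) extended their method to heteroscedastic data.

The limits of bandwidth selection are best understood for density estimation. There the rate $T^{-1/2}$ requires $17/4$ derivatives, and the best rate falls to $T^{-1/10}$ as the smoothness decreases [Bickel and Ritov (1988), Hall and Marron (1991)]. Fan and Marron (1992) found the best constant, and Wu (1995) studied data-driven cutoff frequencies. Efromovich and Samarov (2000) treated adaptive estimation of integrated squared derivatives in regression.

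Regression differs from density estimation in having a noise law, and the regression selectors above use the data only through quadratic forms. We show that this wastes information. Using the shape of the noise improves the constant in Chiu's theorem for every nonnormal law. For noise with a sharp endpoint, it also improves the rates and lowers the threshold $17/4$.

The closest work on the second point concerns boundary regression. Hall and Van Keilegom (2009), Jirak, Meister and Reiß (2014) and Drees, Neumeyer and Selk (2019) estimate the function itself. Reiß and Selk (2017) estimate linear functionals, and Reiß and Wahl (2019) estimate integrals of a function of the boundary. These last two papers take $\alpha=1$, a known intensity at the endpoint and Hölder smoothness at most 1. The bandwidth depends on a quadratic functional of derivatives, for which we know of no earlier result with such noise.

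Section 2 describes the model and recalls Chiu's theorem. Section 3 constructs the two selectors. Section 4 gives their asymptotic properties and matching lower bounds. Examples and remarks follow in Sections 5 and 6, and the proofs are in Section 7. All results are asymptotic and are confined to the circular, equally spaced design with identically distributed noise.

## 2. The optimal bandwidth and the stabilized selector

We observe $Y(t)=m(x_t)+\varepsilon(t)$, where $x_t=t/T$, $t=0,\dots,T-1$, and $m$ has period 1. The noise has law $F$, mean zero, variance $\sigma^2$ and fourth moment $\mu_4$. With the data extended periodically, the kernel estimate and its risk are
$$\hat m_\beta(x)=\frac1{T\beta}\sum_t w\Big(\frac{x_t-x}{\beta}\Big)Y(t),\qquad R_T(\beta)=E\sum_{t=0}^{T-1}\{\hat m_\beta(x_t)-m(x_t)\}^2 .$$
The target $\beta_{0T}$ is any minimizer of $R_T$ on $(0,1]$.

Let $a_j$ be the Fourier coefficients of $m$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$. Put $G=\|m''\|^2$, $w_0=\int w^2$, $w_2=\int x^2w$ and $W(u)=\int w(x)\cos(2\pi ux)\,dx$. Then $T^{-1}R_T$ is close to
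$$r(\beta)=\sum_j|a_j|^2\{1-W(\beta j)\}^2+\frac{w_0\sigma^2}{T\beta}. \tag{2.1}$$

Theorem 3 of Chiu (1991) assumes finite cumulants of all orders. It also assumes that the squared Fourier coefficients lie between multiples of $|j|^{-K_2}$ and $|j|^{-K_1}$, with $10<K_1\le K_2<2K_1-10$. Its conclusion is that $T^{1/2}$ times the relative error of the stabilized bandwidth is asymptotically normal, with mean zero and variance
$$\frac1{25}\Big\{\frac V{\sigma^4}+\frac{4\sigma^2\|m^{(4)}\|^2}{G^2}\Big\}. \tag{2.2}$$
Here $V\ge\mu_4-\sigma^4$ is the asymptotic variance of his estimate of $\sigma^2$.

## 3. Motivation and the two procedures

The second term in (2.2) comes from estimating the low-order Fourier coefficients by least squares. It can be reduced by changing the observations before the periodogram is formed. Given a pilot estimate $\tilde m$ and a function $\hat\psi$, define
$$e(t)=Y(t)-\tilde m(x_t),\qquad Z(t)=\tilde m(x_t)+\hat\psi\{e(t)\}. \tag{3.1}$$
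We want $Z(t)$ to have a small variance and a mean close to $m(x_t)$ plus a constant. The constant is harmless, since $a_0$ does not enter (2.1).

Let $A_3$ and $A_4$ consist of the indices congruent to 0 and to 1 modulo $\lceil\log T\rceil+4$. These are the *training data*: $\tilde m$ is computed from $A_3$, and $\hat\psi$ from the residuals in $A_4$. The remaining indices are assigned alternately to $A_1$ and $A_2$.

For $i=1,2$, attach to each $t\in A_i$ the arc from $x_t$ to the next design point of $A_i$. Let $Z_i$ be the step function equal to $Z(t)$ on this arc, and let $z_{ij}$ be its Fourier coefficients. All the arcs have length $O(1/T)$, and all but $o(T)$ of them have length $2/T$.

To estimate $\sigma^2$, divide the circle into $\lceil T^{2/7}\rceil$ equal bins. Let $\hat\sigma^2$ be the average squared deviation of the $Y(t)$ from their bin means. Both selectors minimize
$$\hat r(\beta)=\sum_{0<|j|\le J}\operatorname{Re}(z_{1j}\bar z_{2j})\{1-W(\beta j)\}^2+\frac{w_0\hat\sigma^2}{T\beta}$$
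over $\mathcal B_T=[T^{-1/5}/\log T,\ T^{-1/5}\log T]$. They differ in $\tilde m$, $\hat\psi$ and $J$.

**The score selector $\hat\beta_S$.** Take $J=\lceil T^{1/9}/\log T\rceil$. On each bin, let $\tilde m$ be the mean of the observations from $A_3$.

Fix a sequence of compactly supported $C^2$ functions that is dense in $C_c^1(\mathbb R)$ for the norm $\sup|\psi|+\sup|\psi'|$. Let $\Psi_T$ contain those of its first $T$ members for which $|\psi|,|\psi'|,|\psi''|\le\log T$. Let $\hat F$ be the empirical law of the residuals in $A_4$. Minimize $\int\psi^2d\hat F$ over $\psi\in\Psi_T$ subject to $\int\psi'd\hat F\ge1$, and let $\hat\psi$ be the minimizer divided by $\int\psi'd\hat F$. If no member is feasible, put $\hat\psi=0$.

This is a one-step correction with an estimated score, as in Stone (1975) and Bickel (1982). Estimating the score through integration by parts goes back to Beran (1974) and Cox (1985).

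**The endpoint selector $\hat\beta_E$.** This selector is given $s>2$ and $0<\alpha<2$. Put
$$\nu=\frac{2s+1}{\alpha s+1}.$$
Take $J=\lceil T^{2\nu/(4s+1)}\rceil$ if $\nu\le(4s+1)/10$, and $J=T$ otherwise.

Divide the circle into $n=\lceil(T/\log^3T)^{1/(\alpha s+1)}\rceil$ equal blocks. On each block, let $\tilde m$ be a polynomial of degree less than $s$ that has the largest integral subject to $\tilde m(x_t)\le Y(t)$ for the $t\in A_3$ in the block. Take it to be zero if there is no maximizer. This is an envelope estimate of the kind used by Jirak, Meister and Reiß (2014).

Let $K=\lceil(\log T)^{1/2}\rceil$, $\lambda=T^{s/(\alpha s+1)}e^{-2K}$ and $\hat{\mathcal L}(z)=|A_4|^{-1}\sum_{t\in A_4}e^{-ze(t)}$. Define
$$\hat\psi(y)=\sum_{k=1}^K(-1)^{k-1}\binom Kk\frac{1-e^{-k\lambda y}/\hat{\mathcal L}(k\lambda)}{k\lambda}. \tag{3.2}$$

The exponentials concentrate on the observations near the endpoint, which makes the variance small. Division by the empirical Laplace transform cancels the unknown $F$. The binomial weights perform a Richardson extrapolation, which removes the effect of the pilot error up to order $K$. This last step is related to the higher-order orthogonality of Mackey, Syrgkanis and Zadik (2018).

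## 4. Assumptions and main results

**ASSUMPTION 1.** The $\varepsilon(t)$ are independent with common law $F$, mean zero, $\sigma^2>0$ and $\mu_4<\infty$.

**ASSUMPTION 2.** The kernel $w$ is a symmetric probability density that vanishes outside $[-1/2,1/2]$ and has a Lipschitz derivative on the real line.

Let $H^s$ be the set of continuous periodic functions with $\sum|j|^{2s}|a_j|^2<\infty$. The Fisher information is $I=\int(f')^2/f$ if $F$ has an absolutely continuous density $f$, and $I=\infty$ otherwise. Define
$$\Sigma=\frac1{25}\Big\{\frac{\mu_4}{\sigma^4}-1+\frac{4\|m^{(4)}\|^2}{I\,G^2}\Big\},$$
where the last term is zero when $I=\infty$.

**THEOREM 1.** *Under Assumptions 1 and 2, let $m$ be nonconstant and belong to $H^s$ for some $s>17/4$. Then $T^{1/2}(\hat\beta_S/\beta_{0T}-1)$ converges in law to $N(0,\Sigma)$.*

Chiu's conditions imply $m\in H^{9/2}$, and the kernels in his proof satisfy Assumption 2. For identically distributed noise, Theorem 1 therefore covers all his cases. It needs no lower bound on the Fourier coefficients and no moment beyond the fourth. Since $1/I\le\sigma^2$, with equality only for normal noise, $\Sigma$ is strictly smaller than (2.2) for every other law.

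The next theorem shows that $\Sigma$ cannot be reduced.

**THEOREM 2.** *Under Assumptions 1 and 2, let $m$ be nonconstant. Suppose that $m\in H^4$, or that $I=\infty$ and $m\in H^s$ for some $s>2$. For each $0<\Sigma'<\Sigma$ there is a family $(m_u,F_u)$, equal to $(m,F)$ at $u=0$, such that every selector $\beta^*$ satisfies, for all $x>0$,*
$$\lim_{c\to\infty}\liminf_{T\to\infty}\sup_{|u|\le cT^{-1/2}}P_u\{T^{1/2}|\log(\beta^*/\beta_{0T})|>x\}\ge P\{|N(0,\Sigma')|>x\}.$$
*Here $m_u-m$ is $u$ times a trigonometric polynomial, and $F_u$ is a translate of a law with density $1+O(u)$ with respect to $F$.*

We now turn to rougher functions. With $d=\lceil s\rceil-1$, the Hölder norm of order $s$ is the largest supremum norm of $m,\dots,m^{(d)}$ plus the $(s-d)$-Hölder constant of $m^{(d)}$. Let $\mathcal C(s,L)$ contain the periodic $m$ with Hölder norm at most $L$ and $G\ge1/L$.

Let $\mathcal F(\alpha,L)$ contain the laws with mean zero, $\sigma^2\ge1/L$ and $\mu_4\le L$ for which some $y_0$ satisfies
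$$P(\varepsilon\ge y_0)=1,\qquad P(\varepsilon\le y_0+u)\ge u^\alpha/L\quad(0<u\le1).$$
No density is assumed. For $\alpha<2$ these laws have $I=\infty$, because finite information forces $P(\varepsilon\le y_0+u)\le Iu^2/8$. Define
$$\rho(s,\alpha)=\begin{cases}\nu/2-(4-s)/5,&\nu\ge(2s+1)/5,\\[2pt] \nu-9/10,&(4s+1)/10\le\nu\le(2s+1)/5,\\[2pt] 4\nu(s-2)/(4s+1),&\nu\le(4s+1)/10.\end{cases} \tag{4.1}$$
The first case is the same as $\alpha s\le4$.

**THEOREM 3.** *Under Assumptions 1 and 2, let $s>2$ and $0<\alpha<2$. The following hold uniformly over $m\in\mathcal C(s,L)$ and $F\in\mathcal F(\alpha,L)$.*

(a) *If $\rho\le1/2$, then $\hat\beta_E/\beta_{0T}-1=o_p(T^{-\rho+\eta})$ for every $\eta>0$.*

(b) *If $\rho>1/2$, then*
$$\hat\beta_E/\beta_{0T}-1=\frac1{5\sigma^2T}\sum_t\{\varepsilon(t)^2-\sigma^2\}+o_p(T^{-1/2}).$$
*In this case, for fixed $(m,F)$, the limit law is again $N(0,\Sigma)$, with $\Sigma=(\mu_4/\sigma^4-1)/25$.*

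**THEOREM 4.** *Under Assumptions 1 and 2, let $s>2$, $0<\alpha\le2$ and $\rho(s,\alpha)<1/2$. If $\alpha<2$, let $F$ be the centered gamma law with shape $\alpha$. If $\alpha=2$, let $F$ be any law with $I<\infty$. For large $L$, every $\eta>0$ and every selector $\beta^*$, even one that uses $F$,*
$$\liminf_{T\to\infty}\sup_{m\in\mathcal C(s,L)}P\{|\log(\beta^*/\beta_{0T})|>T^{-\rho-\eta}\}\ge\tfrac12 .$$

For $\alpha<2$ and large $L$, the gamma law and its perturbations in Theorem 2 belong to $\mathcal F(\alpha,L)$. Theorems 2–4 thus show that *the minimax exponent over $\mathcal C(s,L)\times\mathcal F(\alpha,L)$ is exactly $\min\{\rho(s,\alpha),1/2\}$.*

For $\alpha=2$, (4.1) becomes $\max\{1/10,\ 4(s-2)/(4s+1)\}$, the exponent known from density estimation. Hence the threshold $17/4$ of Theorem 1 cannot be lowered, in the minimax sense, for any law with finite information.

## 5. Examples

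Theorem 1 multiplies the second term of (2.2) by $1/(\sigma^2I)$. This factor is $9/\pi^2$ for logistic noise, $4/5$ for Student's $t_5$ and $1/2$ for Laplace noise. It is zero for uniform, exponential and discrete noise.

For $\alpha<2$, the exponent $\rho$ increases with $s$ and always exceeds $1/10$. Table 1 gives the threshold $s_\alpha$ above which $\rho>1/2$. Its last column corresponds to finite information.

TABLE 1. *The threshold for the rate $T^{-1/2}$, and the exponent near two derivatives*

| $\alpha$ | $\le8/9$ | $1$ | $4/3$ | $3/2$ | $2$ |
|---|---|---|---|---|---|
| $s_\alpha$ | $2$ | $(1+\sqrt{65})/4$ | $3$ | $\approx3.44$ | $17/4$ |
| $\lim_{s\downarrow2}\min(\rho,1/2)$ | $1/2$ | $13/30$ | $31/110$ | $9/40$ | $1/10$ |

The function $m(x)=x^3(1-x)^3$, used in the simulations of Rice (1984) and Chiu (1991), lies outside Chiu's theorem. It belongs to $\mathcal C(3,L)$ for large $L$. With uniform or exponential noise, Theorem 3(b) gives an efficient bandwidth estimate for it.

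## 6. Remarks

**REMARK 1.** The score selector needs no information about $m$ or $F$. The endpoint selector needs a lower bound for the smoothness and an upper bound for the endpoint exponent. Since the classes are nested, any valid pair with $\rho>1/2$ gives the same limit law. Adaptation to unknown $(s,\alpha)$ is not treated. Noise that is bounded above is handled by changing the sign of the data.

**REMARK 2.** Theorems 3(a) and 4 determine the exponent, but not factors of size $T^{o(1)}$. Whether the rate $T^{-1/2}$ holds exactly at the thresholds is left open.

**REMARK 3.** The target throughout is the best bandwidth of the ordinary linear smoother. With one-sided noise, nonlinear estimates of $m$ converge faster than that smoother. Our tuning constants were chosen to simplify the proofs, and their behavior in small samples has not been studied.

## 7. Proofs

The letters $M$ and $c$ denote positive constants that may change from line to line. A dot denotes $\beta\,\partial/\partial\beta$. For $0<\beta\le1$ put
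$$g_j(\beta)=-2\beta jW'(\beta j)\{1-W(\beta j)\}/(w_2^2\beta^4).$$
Let $\Gamma_\beta$ multiply the $j$th Fourier coefficient by $g_j(\beta)$, and put $G_\beta(m)=\langle\Gamma_\beta m,m\rangle$. We shall use the bounds
$$|g_j-(2\pi j)^4|+|\dot g_j|\le Mj^4\min(1,\beta^2j^2), \tag{7.1}$$
$$|g_j|+|\dot g_j|\le M\min(j^4,\beta^{-4}),\quad \sum_j(g_j^2+\dot g_j^2)\le M\beta^{-9},\quad \sup|\Gamma_\beta h|\le M\beta^{-4}\sup|h|. \tag{7.2}$$

To verify them, write $u=\beta j$. For $|u|\le1$, expand the even analytic function $W(u)=1-\frac12w_2(2\pi u)^2+\cdots$. For $|u|>1$ we have $\beta^4(|g_j|+|\dot g_j|)\le Mu^2\{|W'(u)|+|W''(u)|\}$. Up to constants, $u^2W'$ and $u^2W''$ are the Fourier transforms of the bounded functions $(xw)''$ and $(x^2w)''$. They are therefore bounded, and by Parseval's identity their squares sum to $O(1/\beta)$ over $\beta\mathbb Z$. The last bound holds because $-uW'(1-W)$ is the transform of the integrable function $(xw)'-(xw)'*w$.

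Define $\Phi(\beta)=\log\{Tw_2^2\beta^5G_\beta(m)/(w_0\sigma^2)\}$, so that
$$\dot r(\beta)=\frac{w_0\sigma^2}{T\beta}\{e^{\Phi(\beta)}-1\}. \tag{7.3}$$

**LEMMA 1.** *Suppose that $\|m\|^2+\sum|j|^{2s'}|a_j|^2\le L$ for some $s'>2$, that $G\ge1/L$ and that $1/L\le\sigma^2\le L$. Then $G_\beta(m)=G+o(1)$ and $\dot\Phi=5+o(1)$ on $\mathcal B_T$. The function $\Phi$ has a unique zero $\beta_T\asymp T^{-1/5}$ in $\mathcal B_T$, and $\log(\beta_{0T}/\beta_T)=O(T^{-3/5})$. All statements are uniform in $(m,\sigma^2)$.*

PROOF. Everything but the last assertion follows from (7.1).

Let $b(x)=\int w(y)m(x+\beta y)\,dy-m(x)$, so that $\|b\|^2$ is the first term of (2.1). A bounded range of frequencies carries half of $G$, and $1-W(u)\ge c\min(u^2,1)$. Hence $c\beta^4\le\|b\|^2\le M\beta^4$ and $\|m\|\ge c$.

A Riemann sum of mesh $v$ for a compactly supported or periodic function $h$ has error at most $v^2\int|h''|$. Apply this to $w(y)m(x+\beta y)$, to $w^2$ and to $b^2$. For $T\beta\ge1$, the bias and variance of $\hat m_\beta(x_t)$ are
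$$b(x_t)+O\{(T\beta)^{-2}\}\qquad\text{and}\qquad \sigma^2(T\beta)^{-1}[w_0+O\{(T\beta)^{-2}\}],$$
and $T^{-1}\sum b(x_t)^2=\|b\|^2+O(T^{-2})$.

If $T\beta$ is bounded, so is the number of nonzero weights. When the weights sum to at least $1/2$, the variance is at least $c$. Otherwise the average squared bias is at least $c$, because $m$ is Lipschitz and $\|m\|\ge c$.

Comparison with $\beta=T^{-1/5}$ now gives $\beta_{0T}\asymp T^{-1/5}$. In this range $T^{-1}R_T=r+O(T^{-2})$, while (7.3) gives $r(\beta)-r(\beta_T)\ge cT^{-4/5}\log^2(\beta/\beta_T)$. The result follows. □

Let $\Gamma_\beta^J$ be $\Gamma_\beta$ restricted to the frequencies $|j|\le J$. Put $\hat G_\beta=\langle\Gamma_\beta^JZ_1,Z_2\rangle$ and $\Xi=\sup_{\mathcal B_T}|\hat G_\beta-G_\beta(m)|$.

**LEMMA 2.** *Under the conditions of Lemma 1, with $\mu_4\le L$, we have $\hat\sigma^2=T^{-1}\sum\varepsilon(t)^2+o_p(T^{-1/2})$. If $\Xi=o_p(1)$, then with probability tending to one the minimizer $\hat\beta$ of $\hat r$ satisfies*
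$$\{5+o(1)\}\log(\hat\beta/\beta_T)=\log(\hat\sigma^2/\sigma^2)-\log\{\hat G_{\hat\beta}/G_{\hat\beta}(m)\}.$$

PROOF. Subtracting the bin means removes $O_p(T^{-5/7})$ from the mean square of the noise. The signal contributes $O(T^{-4/7})$, and the cross term is $O_p(T^{-1/2-2/7})$.

The derivative of $\hat r$ in $\log\beta$ is $w_2^2\beta^4\hat G_\beta-w_0\hat\sigma^2/(T\beta)$. With probability tending to one it is negative at the left end of $\mathcal B_T$ and positive at the right end, so it vanishes at $\hat\beta$. This says that $\Phi(\hat\beta)$ equals the right side of the display. Now use Lemma 1. □

In Lemma 3 and the proofs of Theorems 1 and 3, moments of $Z(t)$ are conditional on the training data. We say that the pseudo-observations have *level* $\tau\ge1/T$ if, for some $z_0$ and all $t\in A_1\cup A_2$,
$$|EZ(t)-m(x_t)-z_0|\le\tau,\qquad \operatorname{Var}Z(t)\le T\tau^2 .$$
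Put $d_i=Z_i-m-z_0$. Since $g_0=0$, we have $\hat G_\beta-G_\beta(m)=-D_1+D_2+D_3$, where
$$D_1=\sum_{|j|>J}g_j|a_j|^2,\qquad D_2=\langle\Gamma_\beta^Jm,\,d_1+d_2\rangle,\qquad D_3=\langle\Gamma_\beta^Jd_1,\,d_2\rangle .$$

**LEMMA 3.** *Under the conditions of Lemma 1, at level $\tau$, we have $E\langle d_i,h\rangle^2\le M\tau^2\|h\|^2$ for all $h\in L^2$. With suprema over $\mathcal B_T$,*
$$E\sup D_2^2\le M\tau^2\log T\,\sup\sum_{|j|\le J}(g_j^2+\dot g_j^2)|a_j|^2,$$
$$E\sup D_3^2\le M\tau^4\log T\,\sup\sum_{|j|\le J}(g_j^2+\dot g_j^2).$$
*The same holds with any other even, continuously differentiable weights in place of the $g_j$.*

PROOF. The arcs have length $O(1/T)$ and $m$ is Lipschitz, so $\sup|Ed_i|\le M\tau$. By independence and the Cauchy–Schwarz inequality on each arc, $\operatorname{Var}\langle d_i,h\rangle\le M\tau^2\|h\|^2$. This proves the first claim.

As $d_1$ and $d_2$ are independent, $ED_3^2\le M\tau^2E\|\Gamma^J_\beta d_1\|^2\le M\tau^4\sum_{|j|\le J}g_j^2$. The first claim bounds $ED_2^2$ directly, and the same arguments apply to $\dot D_2$ and $\dot D_3$. Finally, use $\sup D^2\le M\int_{\mathcal B_T}(D^2+\dot D^2)\,d\log\beta$. □

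PROOF OF THEOREM 1. Put $\Delta_t=m(x_t)-\tilde m(x_t)$. Each bin contains of order $T^{5/7}/\log T$ points of $A_3$. Summing the fourth moments of the bin means of the noise gives $\max|\Delta_t|=O_p(T^{-2/7}\log T)$.

Since $\int\{F(1-F)\}^{1/2}dy<\infty$, the empirical law of the errors in $A_4$ is within $O_p(|A_4|^{-1/2})$ of $F$ in the distance $\int|\cdot|\,dy$. Hence $\int|\hat F-F|\,dy=O_p(T^{-2/7}\log T)$. The integrals of $\psi'$ and $\psi^2$ under $\hat F$ and $F$ therefore differ by $O_p(T^{-2/7}\log^3T)$, uniformly over $\Psi_T$.

We use the formula
$$1/I=\inf\Big\{\int\psi^2dF:\ \psi\in C_c^1,\ \int\psi'dF\ge1\Big\},$$
which holds for every $F$ [Huber (1981), Chapter 4, Theorem 4.2]. Each member of the dense sequence with $\int\psi'dF>1$ is feasible with probability tending to one. Thus
$$\int\hat\psi'dF=1+O_p(T^{-2/7}\log^3T),\qquad \int\hat\psi^2dF\le1/I+o_p(1).$$
If $I<\infty$, integration by parts gives $(\int\hat\psi'dF)^2\le I\operatorname{Var}\hat\psi(\varepsilon)$. So in all cases $\operatorname{Var}\hat\psi(\varepsilon)\to1/I$ in probability. Taylor's formula now gives, uniformly in $t$,
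$$EZ(t)=m(x_t)+\int\hat\psi\,dF+O_p(T^{-4/7}\log^4T),\qquad \operatorname{Var}Z(t)=1/I+o_p(1). \tag{7.4}$$
With probability tending to one, the level is therefore $MT^{-1/2}$.

We have $\sup|D_1|\le MJ^{4-2s}=o(T^{-1/2})$, because $s>17/4$. Lemma 3 gives $\sup|D_3|=O_p(T^{-1}J^{9/2}\log^{1/2}T)=o_p(T^{-1/2})$. Apply Lemma 3 also to the weights $g_j-(2\pi j)^4$, using (7.1) and $\beta J\le MT^{-4/45}$. This gives $D_2=\langle m^{(4)},d_1+d_2\rangle+o_p(T^{-1/2})$ uniformly in $\beta$. By Lemmas 1 and 2,
$$5\log\frac{\hat\beta_S}{\beta_{0T}}=\frac1{T\sigma^2}\sum_t\{\varepsilon(t)^2-\sigma^2\}-\frac{\langle m^{(4)},d_1+d_2\rangle}{G}+o_p(T^{-1/2}). \tag{7.5}$$

The training indices contribute $o_p(T^{-1/2})$ to the first sum. By the first claim of Lemma 3 and approximation in $L^2$, it suffices to find the limit law with $m^{(4)}$ replaced by a trigonometric polynomial $p$ of integral zero. Let $p_t$ be the integral of $p$ over the arc attached to $t$. By (7.4),
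$$T^{1/2}\langle p,d_1+d_2\rangle=T^{1/2}\sum_tp_t\{Z(t)-EZ(t)\}+o_p(1).$$
The summands are conditionally independent and of size $O(T^{-1/2}\log T)$. Their total variance tends to $4\|p\|^2/I$, since $T\sum p_t^2\to4\|p\|^2$.

The covariance of this sum with $T^{-1/2}\sum\varepsilon(t)^2$ is $\sum p_t\operatorname{Cov}\{\hat\psi(\varepsilon+\Delta_t),\varepsilon^2\}$. Replacing $\Delta_t$ by zero changes it by $o_p(1)$, and the result vanishes because $\sum p_t=0$. Lindeberg's theorem completes the proof. □

PROOF OF THEOREM 2. Let $\phi$ be bounded with $E\phi(\varepsilon)=0$. Let $h$ be a trigonometric polynomial of integral zero, with $h=0$ if $I=\infty$. Under $P_u$, let the variables $Y(t)-m(x_t)-uh(x_t)$ be independent with law $(1+u\phi)\,dF$. The mean of this law is absorbed into $m_u$.

Finite information makes the location family differentiable in quadratic mean, and the bounded factor $1+u\phi$ preserves this property. Hence the model is locally asymptotically normal [van der Vaart (1998), Chapter 7]. Its central sequence and information are
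$$T^{-1/2}\sum_t\{\phi-h(x_t)f'/f\}(\varepsilon(t)),\qquad \mathcal I=E\phi^2+I\|h\|^2,$$
where the terms in $h$ are omitted if $I=\infty$.

The noise variance is $\sigma^2+uE\varepsilon^2\phi+O(u^2)$, and $G_\beta(m_u)=G_\beta(m)+2u\langle m,\Gamma_\beta h\rangle+O(u^2)$. By Lemma 1, uniformly for $|u|\le cT^{-1/2}$, the target $\log\beta_{0T}$ moves by $uk+o(T^{-1/2})$, where
$$5k=\sigma^{-2}E\varepsilon^2\phi-2\langle m^{(4)},h\rangle/G .$$
In a locally asymptotically normal family, the local minimax risk for such a parameter is at least the risk of an $N(0,k^2/\mathcal I)$ error, for every symmetric loss that increases with the absolute error [Hájek (1972)]. Let $\phi$ approach $\varepsilon^2/\sigma^2-1$ in $L^2(F)$, and let $h$ approach $-2m^{(4)}/(GI)$ in $L^2$. Then $k^2/\mathcal I\to\Sigma$, which proves the theorem. □

The covariance calculation in the proof of Theorem 1 also shows that $T^{1/2}\log(\hat\beta_S/\beta_{0T})$ has limiting covariance $k$ with the central sequence. The same is immediate for the expansion in Theorem 3(b). By Le Cam's third lemma, both selectors keep their limit laws under the alternatives of Theorem 2, so they attain its bound.

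For the endpoint selector, write $\zeta(t)=\varepsilon(t)-y_0\ge0$ and $\Delta_t=m(x_t)+y_0-\tilde m(x_t)$. Then $e(t)=\zeta(t)+\Delta_t$. The next two lemmas hold uniformly under the conditions of Theorem 3.

**LEMMA 4.** *For some $\delta=Mn^{-s}$, we have $\max|\Delta_t|\le\delta$ with probability tending to one.*

PROOF. Cut every block into $N$ equal pieces, where $N$ is a constant. The probability that a given piece contains no $t\in A_3$ with $\zeta(t)\le n^{-s}$ is at most
$$\exp(-cTn^{-1-\alpha s}/\log T)\le\exp(-c\log^2T).$$
We may therefore assume that every piece contains such a point.

Rescale a block to $[0,1]$. Taylor's formula gives a feasible polynomial $p_0$ with $0\le m+y_0-p_0\le Mn^{-s}$. Let $p_0+q$ be feasible with $\int q\ge0$. Then $q\le Mn^{-s}$ at a point of each piece, so
$$\max q\le Mn^{-s}+\sup|q'|/N .$$
By the equivalence of norms on polynomials of degree less than $s$,
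$$\sup|q|+\sup|q'|\le M_s\int|q|\le2M_s\max q .$$
Taking $N\ge4M_s$ gives $\sup|q|\le Mn^{-s}$. So a maximizer exists and satisfies the stated bound. □

**LEMMA 5.** *With probability tending to one, the pseudo-observations defined by (3.2) have level $T^{-\nu/2+o(1)}+T^{-1}$.*

PROOF. Condition on $A_3$ and assume the event of Lemma 4. For large $T$ we have $8K\lambda\delta\le e^{-K}$. Put
$$\mathcal L(z)=Ee^{-z\zeta},\qquad \mathcal H(z)=|A_4|^{-1}\sum_{t\in A_4}e^{-z\Delta_t},$$
so that $E\hat{\mathcal L}=\mathcal L\mathcal H$. For $1\le z\le K\lambda$ we have $\mathcal L(z)\ge e^{-1}P(\zeta\le1/z)\ge cz^{-\alpha}$. Therefore
$$\operatorname{Var}\frac{e^{-ze(t)}}{\mathcal L(z)\mathcal H(z)}\le M\frac{\mathcal L(2z)}{\mathcal L(z)^2}\le\frac M{\mathcal L(z)}\le Mz^\alpha. \tag{7.6}$$

Let $\kappa_k=(\mathcal L\mathcal H/\hat{\mathcal L})(k\lambda)$ and $\kappa=e^KT^{-1/2}\lambda^{\alpha/2}$, and note that $\kappa\to0$. By (7.6) and Chebyshev's inequality, $\max_k|\kappa_k-1|\le2\kappa$ outside an event of probability $O(K^3e^{-2K}\log T)=o(1)$. Now condition on $A_4$ as well, and assume this bound. By (7.6), the standard deviation of $Z(t)$ is at most $M2^K\lambda^{\alpha/2-1}$.

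To find the mean, put $h_t(z)=\{1-e^{-z\Delta_t}/\mathcal H(z)\}/z$ and $c_k=(-1)^{k-1}\binom Kk$. Then
$$E\hat\psi\{e(t)\}=\sum_kc_kh_t(k\lambda)+\sum_kc_k(\kappa_k-1)h_t(k\lambda)+\sum_kc_k\frac{1-\kappa_k}{k\lambda}. \tag{7.7}$$
The last sum does not depend on $t$.

On the complex disk $|z|\le1/(4\delta)$, both $\mathcal H(z)$ and $e^{-z\Delta_t}$ are within $0.3$ of 1. So $h_t$ is analytic there, and $|h_t|\le4\delta$ by the maximum principle. Also $h_t(0)=\Delta_t-\bar\Delta$, where $\bar\Delta$ is the average over $A_4$.

The first sum in (7.7) differs from $h_t(0)$ by a $K$th finite difference of step $\lambda$. By Cauchy's estimate, this difference is at most
$$\lambda^K\max_{[0,K\lambda]}|h_t^{(K)}|\le4\delta(8K\lambda\delta)^K\le e^{-K^2}\le1/T .$$
The second sum is at most $M2^K\kappa\delta\le M2^K\kappa/\lambda$.

Since $\tilde m(x_t)+\Delta_t=m(x_t)+y_0$, the level is at most $e^{3K}T^{-1/2}\lambda^{\alpha/2-1}+T^{-1}$. The first term equals $T^{-\nu/2+o(1)}$. □

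PROOF OF THEOREM 3. The class $\mathcal C(s,L)$ is bounded in $H^{s'}$ for every $s'<s$. In the bounds below we omit factors $T^\eta$, with $\eta>0$ arbitrary. Put
$$\iota=\min\{1/5,\ 2\nu/(4s+1)\}.$$
In the last two cases of (4.1), $\rho=\nu-9\iota/2$.

In the third case, $\sup|D_1|\le J^{4-2s}\le T^{-\rho}$. When $J=T$, (7.2) gives $\sup|D_1|\le T^{-1}$. By (7.2) and Lemmas 3 and 5,
$$\sup|D_2|=O_p(\tau T^{(4-s)_+\iota}),\qquad \sup|D_3|=O_p(\tau^2T^{9\iota/2}),\qquad \tau=T^{-\nu/2}+T^{-1}.$$
The term $T^{-1}$ in $\tau$ contributes at most $T^{-3/5}$.

The smaller of $\nu/2-(4-s)\iota$ and $\nu-9\iota/2$ is the former in the first case of (4.1) and the latter in the other two. In each case it equals $\rho$. Hence, for every $\eta>0$,
$$\Xi=O_p(T^{-\min(\rho,\,\nu/2,\,3/5)+\eta}).$$
Since $\nu>1$, both parts follow from Lemmas 1 and 2. □

PROOF OF THEOREM 4. Let $\eta$ be small. By Lemma 1, it suffices to find a prior, concentrated on $\mathcal C(s,L)$ with probability tending to one, under which
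$$P\{|\log(\beta^*/\beta_T)|\le2T^{-\rho-6\eta}\}\le\tfrac12+o(1).$$
Let $m_0(x)=\cos2\pi x$. Choose $L$ so large that $\mathcal C(s,L)$ contains the Hölder ball of radius 1 around $m_0$. Let $\chi$ be smooth and supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. The symbols $n$, $J$ and $\delta$ are now redefined, and the *blocks* are the intervals $[k/n,(k+1)/n)$.

*Case 1: $\alpha s\le4$.* Here $\alpha<2$, and $\rho<1/2$ forces $s<4$. Put
$$J=\lfloor T^{1/5-\eta}\rfloor,\qquad n=\lceil T^{1/(\alpha s+1)+\eta}\rceil,\qquad \delta=c_0n^{-s},$$
with $c_0$ small. Since $n\ge T^{1/5+\eta}$, at least $n/4$ blocks have $\cos2\pi Jx\ge1/2$ throughout. Summing over these blocks only, let
$$m_U(x)=m_0(x)+c_0J^{-s}\cos2\pi Jx+\delta\sum_kU_k\chi(nx-k),$$
where the $U_k$ are independent and uniform on $\{0,1\}$. These functions lie in $\mathcal C(s,L)$.

On $\mathcal B_T$ we have $\beta J\to0$ and $\beta^{-4}\delta=o(J^{4-s})$, the latter because $s>2$. By (7.1) and (7.2), $\Gamma_\beta m_U\ge cJ^{4-s}$ on the chosen blocks. Changing one $U_k$ from 0 to 1 therefore raises $G_\beta(m_U)$ by at least $cJ^{4-s}\delta/n$, whatever the other coordinates are. By Lemma 1, it lowers $\log\beta_T$ by at least $\gamma=cJ^{4-s}\delta/n$.

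The squared Hellinger distance between the gamma density $f$ and its shift by a small $u>0$ is $O(u^\alpha)$. Indeed, the region $y\le2u$ contributes $O(u^\alpha)$, and the rest contributes at most $u^2\int_u^\infty\{(\sqrt f)'\}^2=O(u^\alpha)$. Since $(T/n)\delta^\alpha\to0$, the two possible laws of the data in a block are eventually within $1/2$ in total variation.

We can thus generate each block by first tossing a fair coin. On heads, its data are drawn from a law that does not depend on $U_k$. With probability tending to one, there are at least $n/10$ heads. Condition on the coins, the data and the $U_k$ of the blocks with tails. The other $U_k$ remain independent and uniform.

The configurations that put $\log\beta_T$ in an interval shorter than $\gamma$ form an antichain. By Sperner's theorem they have probability at most $Mn^{-1/2}$; this is the argument of Erdős (1945). An interval of length $v$ therefore has conditional probability at most $M(1+v/\gamma)n^{-1/2}$. Since $\gamma n^{1/2}\asymp T^{-\rho-9\eta/2}$, Case 1 is proved.

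*Case 2: $\alpha s>4$.* Here $\rho=\nu-9\iota/2$, so $\rho<1/2$ gives $\nu<7/5$. Together with $\alpha s>4$, this gives $\alpha>4/3$. Also $\iota>1/(\alpha s+1)$. Put
$$n=\lceil T^{1/(\alpha s+1)}\rceil,\qquad \delta=n^{-s}/\log T,\qquad J\asymp T^{\iota-\eta},\qquad \theta^2=T^{-\nu-\eta}J^{1/2},$$
with $J$ a multiple of $4n$. Both $T\delta^{\alpha-2}$ and $n/\delta^2$ are $T^{\nu+o(1)}$.

Call the middle half of a block its *plateau*. The plateaus are made up of $J/2$ *cells* $[l/J,(l+1)/J)$. For $\omega=0,1$, let $m=m_0+\sum_kU_k\chi(nx-k)+\xi_\omega$, where
$$\xi_\omega(x)=\theta\sum_l\chi(Jx-l)\{N_l\cos(\omega Jx)+N_l'\sin(\omega Jx)\}.$$
The first sum is over all blocks and the second over the cells. The variables $U_k/\delta$, $N_l$ and $N_l'$ are independent and standard normal.

Since $\theta^2J^{2s}\le MT^{-\eta}$, the Hölder norm of $m-m_0$ tends to zero in probability. The fields $\xi_0$ and $\xi_1$ have the same variance at every point. The shifts $U_k$ serve to hide the exact position of the endpoint.

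We have $\int|(\chi e^{i\omega x})''|^2=\|\chi''\|^2+6\omega^2\|\chi'\|^2+\omega^4\|\chi\|^2$. Together with (7.1) and $\beta J\to0$, this gives
$$E_1G_\beta(m)-E_0G_\beta(m)\asymp\gamma:=\theta^2J^4\asymp T^{-\rho-11\eta/2}$$
uniformly on $\mathcal B_T$, the difference being positive. Both expectations are $\|m_0''\|^2+o(1)$.

The covariance operator of $m$ has norm at most $M(\delta^2/n+\theta^2/J)\le T^{-\nu+o(1)}$. By the Gaussian Poincaré inequality and (7.2),
$$\operatorname{Var}G_\beta(m)\le T^{-\nu+o(1)}E\|m^{(4)}\|^2\le T^{o(1)}\{T^{-\nu}+T^{-2\nu}(n^9+J^{17/2})\}.$$
For small $\eta$ this is $o(\gamma^2)$, because $\gamma^2=T^{-2\nu-2\eta}J^9$ and $\rho<1/2\le\nu/2$.

By continuity, choose $\beta_1\in\mathcal B_T$ with $Tw_2^2\beta_1^5\,(E_0+E_1)G_{\beta_1}(m)/2=w_0\sigma^2$. By Lemma 1, with probability tending to one, $\log(\beta_T/\beta_1)\ge c\gamma$ when $\omega=0$ and $\log(\beta_T/\beta_1)\le-c\gamma$ when $\omega=1$. Give the two values of $\omega$ equal probability. A selector within $2T^{-\rho-6\eta}=o(\gamma)$ of $\beta_T$ on the logarithmic scale then identifies $\omega$. Lemma 6 completes the proof. □

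**LEMMA 6.** *In Case 2, the laws $P_0$ and $P_1$ of the data satisfy $\|P_1-P_0\|_1\to0$.*

PROOF. Let $\zeta_t$ be the errors, shifted to have the gamma density when $\alpha<2$. Write $f$ for their density and $\ell=f'/f$. Put $X_t=\sum_kU_k\chi(nx_t-k)+\zeta_t$. Up to a known shift, the data are $X$ plus an independent normal vector with covariance matrix $C_\omega$.

The matrix $D=C_1-C_0$ has zero diagonal and links only points of the same cell. Its Frobenius norm satisfies
$$|D|^2\le M\theta^4T^2/J=MT^{2-2\nu-2\eta}.$$
Put $S=\sum_{t\ne u}D_{tu}\ell(\zeta_t)\ell(\zeta_u)$. Since $f$ is absolutely continuous on the line, $E(Se^{iy^\top X})=-(y^\top Dy)\,Ee^{iy^\top X}$.

Differentiate the characteristic function of the data along $C_v=C_0+vD$. This shows that $P_1-P_0=\frac12\int_0^1\mu*N(0,C_v)\,dv$, where $\mu$ has density $E(S\mid X)$ with respect to the law of $X$. Hence
$$\|P_1-P_0\|_1\le E|E(S\mid X)|. \tag{7.8}$$
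If $\alpha=2$, then $\nu=1$ and $ES^2=2I^2|D|^2\to0$, which proves the lemma.

Now let $4/3<\alpha<2$. The score is no longer square integrable, and the conditioning in (7.8) is essential. Write $S=\sum_kS_k$ and $|D|^2=\sum_k|D^{(k)}|^2$ according to blocks. We shall split $S_k=S_k'+S_k''$ so that
$$E\{E(S_k'\mid X)^2\}\le MT^\eta(\log T)^2\delta^{2\alpha-4}|D^{(k)}|^2,\qquad E|S_k''|=O(T^{-2}). \tag{7.9}$$
The blocks are independent and $ES_k=0$. So (7.9) bounds (7.8) by
$$\{T^{\eta+o(1)}\delta^{2\alpha-4}|D|^2\}^{1/2}+O(T^{-1}),$$
which is at most $T^{-\eta/2+o(1)}+O(T^{-1})$. It remains to prove (7.9).

*A bound on the conditional density of the shift.* Fix a block and write $U=U_k$ and $\chi_t=\chi(nx_t-k)$. Call $t$ *low* if $\zeta_t\le\delta$. With sums over the block, define
$$\Omega=\frac{|U|}\delta+\frac12+\delta\Big|\sum_t\chi_t\Big\{\frac{(\alpha-1)1(\zeta_t>\delta)}{\zeta_t}-1\Big\}\Big|+\sum_t\frac{\delta^21(\zeta_t>\delta)}{\zeta_t^2}+\sum_t1(\zeta_t\le\delta).$$
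Each of the three sums, with its factor of $\delta$, has bounded independent terms whose means and second moments are $O(\delta^\alpha)$. For the first sum this uses $E\{(\alpha-1)/\zeta\}=1$. There are $O(T/n)=O(\delta^{-\alpha})$ terms, so every exponential moment of $\Omega$ is bounded.

The event $\mathcal G=\{\Omega\le\eta\log T\}$ therefore fails with probability smaller than any power of $1/T$. On $\mathcal G$ there are at most $\log T$ low indices.

Let $\Lambda(z)$ be the joint density of the shift and the block of $X$ at $(U-z,X)$, divided by its value at $(U,X)$. For $0\le z\le\delta$,
$$\log\Lambda(z)=\frac{Uz}{\delta^2}-\frac{z^2}{2\delta^2}+\sum_t\Big\{(\alpha-1)\log\Big(1+\frac{z\chi_t}{\zeta_t}\Big)-z\chi_t\Big\}.$$
Using $\log(1+x)\ge x-x^2$ for the indices that are not low, we get
$$\log\Lambda(z)\ge(\alpha-1)\sum_{t\text{ low}}\log(1+z\chi_t/\zeta_t)-\Omega .$$
The conditional density of $U$ given $X$ is $\pi(U\mid X)=1/\int\Lambda(z)\,dz$. Restrict this integral to $[\delta/2,\delta]$. On $\mathcal G$, for any set $\mathcal E$ of one or two low indices in the plateau,
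$$\pi(U\mid X)\le MT^\eta\delta^{-1}\prod_{t\in\mathcal E}(\zeta_t/\delta)^{\alpha-1}. \tag{7.10}$$

*Splitting the score.* Let $\ell_1=\ell$ on $(\delta,\infty)$ and $\ell_1=E\{\ell(\zeta)\mid\zeta\le\delta\}$ on $(0,\delta]$. Put $\ell_2=\ell-\ell_1$. Then
$$E\ell_1=0,\qquad E\ell_1^2\le M\delta^{\alpha-2},\qquad |\ell_2(y)|\le My^{-1}1(y\le\delta),\qquad E|\ell_2|\le M\delta^{\alpha-1}.$$
Write $S_k=S_{11}+2S_{21}+S_{22}$, where $S_{ab}=\sum D_{tu}\ell_a(\zeta_t)\ell_b(\zeta_u)$. Take $S_k''=(2S_{21}+S_{22})1_{\mathcal G^c}$.

Both $\ell_1$ and $\ell_2$ are bounded in $L^{5/4}$, so Hölder's inequality gives the second part of (7.9). Also $ES_{11}^2\le M\delta^{2\alpha-4}|D^{(k)}|^2$. All indices below lie in the plateau, where $\zeta_t=X_t-U$.

*The term $S_{21}$.* Put $Q_t=\sum_uD_{tu}\ell_1(\zeta_u)$, which is independent of $\zeta_t$, and put $N_*=\sum_t|\ell_2(\zeta_t)|$. On $\mathcal G$, $N_*$ is at most $M\log T$ divided by the smallest plateau error, and it vanishes if that error exceeds $\delta$. By (7.10),
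$$E(N_*1_{\mathcal G}\mid X)\le MT^\eta(\log T)\,\delta^{-\alpha}\int_0^\delta y^{\alpha-2}dy\le MT^\eta(\log T)/\delta .$$
The conditional Cauchy–Schwarz inequality now gives
$$E\{E(S_{21}1_{\mathcal G}\mid X)^2\}\le\frac{MT^\eta\log T}\delta\sum_tE|\ell_2|\,EQ_t^2\le MT^\eta(\log T)\,\delta^{2\alpha-4}|D^{(k)}|^2 .$$

*The term $S_{22}$.* For $t\ne u$ put $q_{tu}=E\{|\ell_2(\zeta_t)\ell_2(\zeta_u)|1_{\mathcal G}\mid X\}$. This vanishes unless $X_t$ and $X_u$ are among the $\log T$ smallest plateau values. Hence
$$E(S_{22}1_{\mathcal G}\mid X)^2\le(\log T)^2\sum D_{tu}^2q_{tu}^2 .$$
Let $z=|X_t-X_u|=|\zeta_t-\zeta_u|$. We have $q_{tu}=0$ for $z>\delta$. For $z\le\delta$, (7.10) gives $q_{tu}\le MT^\eta\delta^{1-2\alpha}\varphi(z)$, where
$$\varphi(z)=\int_0^\delta y^{\alpha-2}(y+z)^{\alpha-2}dy\le M\delta^{2\alpha-3}(z/\delta)^{-1/3}.$$
The last inequality uses $\alpha\ge4/3$. Consequently
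$$Eq_{tu}^2=E\{q_{tu}|\ell_2(\zeta_t)\ell_2(\zeta_u)|1_{\mathcal G}\}\le MT^\eta\delta^{1-2\alpha}\int_0^\delta\varphi(z)^2dz\le MT^\eta\delta^{2\alpha-4}.$$
This proves (7.9) and the lemma. □
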